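\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\calG}{\mathcal{G}}

\title{Learning Colorings of Clique-Free Graphs with One Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of the color weights of a random proper $q$-coloring from a single sample. Galanis, Kalavasis and Kandiros (SODA 2024) showed that this is possible on all graphs of maximum degree $d$ exactly when $d\le q-2$. Their hard instances are unions of $q$-cliques, for which learning and colorability break down together. We determine the threshold for every bound on the clique number, when $q$ is large.

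For triangle-free graphs the threshold is sharp, at $d=(1+o(1))\,q\ln q$. Below it, a linear-time estimator has error $O(1/\sqrt n)$. Above it, estimation is impossible even from exponentially many samples, and even on $4$-colorable graphs of arbitrarily large girth.

For clique number $\omega\ge3$ the threshold is $\Theta(\alpha q)$, uniformly in $\omega$, where $\alpha$ is the least integer with $\binom{\alpha+\omega}{\omega}^{\alpha}\ge q$. For $K_4$-free graphs this is $\Theta(q\ln q/\ln\ln q)$. Thus the $\ln\ln$ factor in Johansson's coloring theorem, recently shown to be unnecessary for colorability, is necessary for learning. The same thresholds govern the recovery of the graph from samples.

The lower bounds come from bounded-degree graphs in which almost all colorings share an entire color class. The upper bounds come from a counting argument that remains valid under a small tilt of the distribution.
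\end{abstract}

\section{Introduction}

A Markov random field on a sparse graph can often be learned from one sample, because different parts of the sample behave like repeated experiments. For the Ising model on bounded-degree graphs this works at every fixed temperature \cite{Cha07}. Hard constraints can prevent it: if they fix the value of a sufficient statistic, the sample says nothing about the corresponding parameter.

Galanis, Kalavasis and Kandiros \cite{GKK24} studied when this happens, and related the failure of learning to the existence of unsatisfiable instances. For proper $q$-colorings of graphs of maximum degree $d$, they gave an estimator when $q\ge d+2$. They also observed that none exists when $q\le d+1$, since a disjoint union of copies of $K_q$ uses every color equally often.

This example says little about graphs without large cliques, which remain $q$-colorable at degrees far above $q$. Such graphs also have no evident local reason for a color count to be fixed. This raises two questions. Up to what degree can they be learned? Does learning remain possible as long as all of them are colorable?

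We answer the first question asymptotically for triangle-free graphs, and up to a constant factor for every larger clique number. The answer to the second is no, already for $K_4$-free graphs and for weights arbitrarily close to uniform.

\subsection{Results for triangle-free graphs}

\paragraph{Definitions.}
Let $G$ be a $q$-colorable graph and let $\bm\beta\in\mathbb R^q$, normalized by $\beta_q=0$. The coloring model gives each proper $q$-coloring $\sigma$ the probability
\[
\Pr_{G,\bm\beta}[\sigma]\propto\exp\Big(\sum_{r=1}^q\beta_r\,c_r(\sigma)\Big),
\]
where $c_r(\sigma)$ counts the vertices of color $r$. All colorings below are proper. We write $\calG(d,\omega)$ for the class of graphs with maximum degree at most $d$ and clique number at most $\omega$.

We call $\calG(d,\omega)$ \emph{learnable with range $B$} if its graphs are $q$-colorable and there is a linear-time algorithm with the following guarantee. Given an $n$-vertex graph $G$ in the class and one sample $\sigma\sim\Pr_{G,\bm\beta}$ with $\bm\beta\in[-B,B]^q$, it outputs $\hat{\bm\beta}$ such that, for every $\epsilon>0$,
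\[
\Pr_{G,\bm\beta}\big[\|\hat{\bm\beta}-\bm\beta\|_2\le C/\sqrt n\,\big]\ge1-\epsilon,\qquad C=C(q,d,B,\epsilon).
\]
This rate is optimal already for graphs with no edges.

We call a sequence $(G_n)$ of $q$-colorable graphs of growing order \emph{uninformative} if there is $b_0>0$ such that, for all fixed $b,b'\in(0,b_0]$,
\[
d_{\mathrm{TV}}\big(\Pr_{G_n,(-b,0,\dots,0)},\,\Pr_{G_n,(-b',0,\dots,0)}\big)=e^{-\Omega(|V(G_n)|)}.
\]
The constant $b_0$ may depend on $q$. On such a sequence no estimator is consistent, for any range $B>0$. Distinguishing $b$ from $b'$ takes exponentially many independent samples.

\begin{theorem}[Parameter Estimation on Triangle-Free Graphs]\label{t:tri}
Let $B>0$, and let $q$ be sufficiently large in terms of $B$.
\begin{itemize}
\item For $d\ge q(\ln q+24\sqrt{\ln q})$, the class $\calG(d,2)$ contains an uninformative sequence. Its graphs can be taken to be $4$-colorable and to have girth larger than any prescribed constant.
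\item For $d\le q(\ln q-2\ln\ln q-2B-10)$, the class $\calG(d,2)$ is learnable with range $B$.
\end{itemize}
\end{theorem}

In terms of the number of colors, the threshold is $q=(1+o(1))\,d/\ln d$. This is Molloy's upper bound on the chromatic number of triangle-free graphs \cite{Mol19}. For the chromatic number, random regular graphs match that bound only up to a factor of two. For learning, Theorem~\ref{t:tri} shows that its constant is exact.

\subsection{Results for general clique number}

For $\omega\ge3$ define
\begin{equation}\label{eq:alpha}
\alpha(q,\omega)=\min\Big\{a\in\{1,2,\dots\}:\ \binom{a+\omega}{\omega}^{a}\ge q\Big\}.
\end{equation}

\begin{theorem}[Parameter Estimation with Bounded Clique Number]\label{t:clique}
There is an absolute constant $C$, and for each $B>0$ a constant $c_B>0$, such that the following hold for all $q$ sufficiently large in terms of $B$, and all $\omega\ge3$.
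\begin{itemize}
\item For $d\ge C\,\alpha(q,\omega)\,q$, the class $\calG(d,\omega)$ contains an uninformative sequence.
\item For $d\le c_B\,\alpha(q,\omega)\,q$, the class $\calG(d,\omega)$ is learnable with range $B$.
\end{itemize}
\end{theorem}

Since $\ln\binom{x+y}{x}=\Theta(x\ln(1+y/x))$ for $1\le x\le y$, the threshold has order
\[
\frac{q\ln q}{\omega\,\ln\big(1+\frac{\ln q}{\omega^2}\big)}\quad\text{for }3\le\omega\le\sqrt{\ln q},
\qquad\quad
q\sqrt{\frac{\ln q}{\ln\big(1+\frac{\omega^2}{\ln q}\big)}}\quad\text{for }\sqrt{\ln q}\le\omega\le q.
\]
It is linear in $q$, as in \cite{GKK24}, exactly when $\omega=q^{\Omega(1)}$.

For fixed $\omega\ge3$, learning requires $\Theta(d\ln\ln d/\ln d)$ colors. This is the bound of Johansson on the chromatic number of clique-free graphs; see \cite{Mol19}. Alon, Krivelevich and Sudakov \cite{AKS99} conjectured that $O_\omega(d/\ln d)$ colors suffice to color every graph in $\calG(d,\omega)$, and a recent preprint \cite{OAI26} proves this. Combining it with Theorem~\ref{t:clique}, learning with $q$ colors fails at a degree where every graph of the class can be colored with $O(q/\ln\ln q)$ colors. Our proofs do not use \cite{OAI26}.

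The same thresholds hold when the weights are known and the graph is not.

\begin{corollary}[Structure Learning]\label{c:structure}
Let $\bm\beta=\bm0$.
\begin{itemize}
\item Under the first condition of Theorem~\ref{t:tri} (with $\omega=2$) or of Theorem~\ref{t:clique}, the class $\calG(d+1,\omega)$ contains, for arbitrarily large $n$, two distinct graphs on $[n]$ whose coloring distributions are at total variation distance $e^{-\Omega(n)}$.
\item Under the second condition, every $n$-vertex graph in $\calG(d,\omega)$ can be recovered with high probability, in polynomial time, from $O(\log n)$ independent samples.
\end{itemize}
\end{corollary}

We do not determine the second-order term in Theorem~\ref{t:tri} or the leading constant in Theorem~\ref{t:clique}.

\subsection{Related Work}

\paragraph{Learning under Hard Constraints.}
Bhattacharya and Ramanan \cite{BR21} studied one-sample estimation for the hard-core model and for $H$-colorings. The paper \cite{GKK24} introduced the 2-Rainbow Condition, showed that it makes the pseudo-likelihood estimator consistent, and verified it for $q\ge d+2$. Lemma~\ref{l:switch} below verifies it throughout our positive ranges. For $k$-SAT, Galanis, Goldberg and Zhang \cite{GGZ25} showed that a large bias can make learning impossible well below the satisfiability threshold. Near the uniform distribution, their algorithm essentially reaches that threshold. Our separation holds arbitrarily close to the uniform distribution. Blanca, Chen, \v{S}tefankovi\v{c} and Vigoda \cite{BCSV18} studied structure learning for colorings, and showed that on general graphs it is possible exactly when $q>d$.

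\paragraph{Colorings of Graphs without Large Cliques.}
Our positive results use Rosenfeld's counting method \cite{Ros20}, as developed for random colorings by Hurley and Pirot \cite{HP23} and by Bernshteyn, Brazelton, Cao and Kang \cite{BBCK23}. For triangle-free graphs, with uniform weights and no tilt, Lemmas~\ref{l:nbhd} and~\ref{l:insert} are essentially the argument of \cite{HP23}. For larger cliques we use Shearer's idea \cite{She95} of counting independent sets through Ramsey's theorem. It also underlies the coloring bounds in \cite{Mol19,BKNP22,DKPS20}. We apply it to a hard-core model obtained by recoloring one color class, a representation used by Yang \cite{Yang26} for Glauber dynamics with more than $d$ colors.

\paragraph{Rigid Colorings.}
In random graphs of average degree above $(1+o(1))q\ln q$, most vertices of a typical coloring are rigid \cite{ACO08}. This does not prevent learning, since a small linear number of flexible vertices can reveal the weights. Frozen colorings also exist on graphs of large girth and degree $q-1$ \cite{BBP18}, but they are exponentially rare. Uniquely colorable graphs of large girth \cite{EHK98} do prevent learning, at degrees given by a large polynomial in $q$. Our construction has two precedents in method. Random matchings are used to create dominant phases in hardness reductions \cite{GSV15}, and expansion is used to isolate one satisfying assignment in \cite{GGZ25}.

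\section{Overview: the Cost of Avoiding a Color}

Throughout, $L=\ln q$. Both directions depend on the probability that a randomly colored graph $F$, of the kind that can occur as a neighborhood, avoids a given color.

If $F$ is small enough, this probability is much larger than $1/q$ on average over the colors. A new vertex then has many available colors, and an induction shows that adding a vertex never decreases the partition function. It follows that each vertex can be switched between two given colors with probability $\Omega(1)$. That alone is insufficient, since a phase with few such vertices might still have constant probability. We exclude such a phase by running the induction on a distribution that slightly \emph{penalizes} switchable vertices.

For the lower bound, join every vertex of $F$ to an independent set. Each additional color on that set removes a color from $F$, so the set tends to be monochromatic. Write $P(F,j)$ for the number of $j$-colorings of $F$, and $|F|$ for its number of vertices.

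\begin{definition}
For $\theta>0$, a graph $F$ is a \emph{$(\theta,s)$-gadget} if $P(F,q-2)>0$ and
\[
P(F,j-1)\le e^{-\theta}P(F,j)\quad(2\le j\le q-2),\qquad P(F,q-1)\le e^{s\theta}P(F,q-2).
\]
\end{definition}

A vertex has entropy at most $L$. Overcoming it takes about $L/\theta$ gadgets, and hence degree about $L|F|/\theta$. The gadgets leave a small linear number of defects. We remove all of them with an expanding system of edges, at a small additional cost in degree.

\begin{proposition}[From Gadgets to Hard Instances]\label{p:main}
The following holds for all $q$ larger than an absolute constant. Let $s,M,g$ be integers with $30\le s\le2\sqrt L$, $M\ge10$ and $g\ge4$. Let $F$ be a $(\theta,s)$-gadget with
\[
\theta M\ge L/(s-6)\qquad\text{and}\qquad M|F|\ge q.
\]
Then there is an uninformative sequence of graphs with maximum degree at most $sM|F|+17sq$, and clique number at most one more than that of $F$. If $F$ is a single vertex, these graphs are $4$-colorable and have girth at least $g$.
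\end{proposition}

A single vertex is a gadget with $\theta\approx1/q$, which gives degree about $qL$. When triangles are allowed, blow-ups of Ramsey graphs give degree $O(\alpha q)$.

\section{Proof of the Positive Results}

In this section $(d,\omega)$ satisfies the second condition of Theorem~\ref{t:tri} or of Theorem~\ref{t:clique}, with $c_B$ sufficiently small. We may assume $d\ge1$, and in both cases $d\le qL$. Put
\[
K=e^{2B},\qquad W=15KL^2,\qquad\lambda_r=e^{\beta_r+B}\in[1,K].
\]
A coloring has weight $w(\sigma)=\prod_u\lambda_{\sigma_u}$, and $\lambda(A)=\sum_{r\in A}\lambda_r$. We allow each vertex $u$ a list $\Lambda_u\subseteq[q]$ of permitted colors. Let $A_u(\sigma)$ be the set of colors in $\Lambda_u$ that appear on no neighbor of $u$. It contains $\sigma_u$.

\subsection{Unused colors in a neighborhood}

\begin{lemma}\label{l:nbhd}
Let $F$ be a $K_\omega$-free graph on at most $d$ vertices, with lists from which it can be colored. Draw a list coloring $\sigma$ with probability proportional to $w(\sigma)$. Let $U$ be the number of colors in $[q]$ that $\sigma$ does not use, and let $\Theta=\sum_u1/|A_u(\sigma)|$. If $\E\,\Theta\le q/L$, then $\E\,U\ge17W$.
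\end{lemma}

\begin{proof}[Proof for $\omega=2$]
Here $F$ has no edges, so $A_u=\Lambda_u$ and the colors are independent. At most $q/L$ lists are singletons. Let $Q$ be the set of colors that lie in no singleton list, so $|Q|\ge q(1-1/L)$. For $|\Lambda_u|\ge2$ and $p_{ur}=\Pr[\sigma_u=r]$ we have $p_{ur}/(1-p_{ur})\le2K/|\Lambda_u|$. Hence
\[
-\ln(1-p_{ur})\le\frac{p_{ur}}{1-p_{ur}}\le p_{ur}\Big(1+\frac{2K}{|\Lambda_u|}\Big).
\]
The right side sums to at most $d+2Kq/L$ over all such $u$ and all $r$. Jensen's inequality and $d\le qL$ give
\[
\E\,U\ge|Q|\exp\Big(-\frac{d+2Kq/L}{|Q|}\Big)\ge\frac q2\,e^{-d/q-3}\ge\frac{e^7}2KL^2\ge17W.\qedhere
\]
\end{proof}

\begin{proof}[Proof for $\omega\ge3$]
If $d\le q/2$, then $U\ge q/2$ always. So assume $d>q/2$, and put
\[
\alpha=\alpha(q,\omega),\qquad m=\lceil16d/q\rceil\le18c_B\alpha,\qquad R=\binom{2m+\omega}{\omega}.
\]
For small $c_B$ we have $2m\le\alpha-1$, so \eqref{eq:alpha} gives $R\le q^{1/(\alpha-1)}\le q^{2/\alpha}$. Since $R\ge4$, a small enough $c_B$ also gives $(100KR^2)^m\le\sqrt q$.

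\emph{An inequality for independent sets.} For activities $z_u\in[0,K]$, let $\Xi=\sum_I\prod_{u\in I}z_u$, summed over the independent sets of $F$. Let $\Xi_{\le m}$ be the part of this sum with $|I|\le m$. We claim that
\begin{equation}\label{eq:xi}
\Xi_{\le m}\le\Xi/4+e\sqrt q.
\end{equation}
With $S=\sum_uz_u$ we have $\Xi_{\le m}\le e\max(1,S)^m$, which settles the case $S\le100KR^2$. Otherwise, select each $u$ independently with probability $2Rz_u/S\le1$. By Chebyshev's inequality, at least $R$ vertices are selected with probability at least $1/2$. By the Erd\H{o}s--Szekeres bound on Ramsey numbers, any $R$ vertices of $F$ contain an independent set of size $2m$. Thus $(2R/S)^{2m}\,\Xi\ge1/2$, and so $\Xi\ge25^mS^m/2\ge4eS^m$. This proves \eqref{eq:xi}.

\emph{Applying it to a color class.} Call a color $r$ \emph{forced} in $\sigma$ if $A_u(\sigma)=\{r\}$ for some $u$. At most $4q/L$ colors are forced with probability more than $1/4$. At most $q/4$ colors have $\E\,c_r>4d/q$. So for at least $q/2$ colors $r$,
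\begin{equation}\label{eq:goodcolor}
\Pr[\,r\text{ is not forced and }c_r\le m\,]\ge1/2.
\end{equation}
Fix such an $r$, and let $\Omega_0$ be the set of list colorings that avoid $r$. For $\tau\in\Omega_0$ define
\[
z_u(\tau)=\mathbf 1\{r\in\Lambda_u\}\,\frac{\lambda_r}{\lambda(A_u(\tau)\setminus\{r\})}\in[0,K].
\]
Let $I$ be an independent set. The colorings in which $r$ is not forced and has color class $I$ have total weight
\[
\sum_{\tau\in\Omega_0}w(\tau)\prod_{u\in I}z_u(\tau).
\]
To see this, fix the colors outside $I$. They determine $A_u\setminus\{r\}$ for each $u\in I$. If one of these sets is empty, or $r\notin\Lambda_u$ for some $u\in I$, both contributions are zero. Otherwise, summing over the colors of $I$ in $\tau$ cancels the denominators and leaves $\lambda_r^{|I|}$.

Let $Z$ be the total weight of all list colorings. Summing over $I$ gives $\sum_\tau w(\tau)\Xi(\tau)\le Z$, and by \eqref{eq:goodcolor} also $\sum_\tau w(\tau)\Xi_{\le m}(\tau)\ge Z/2$. Now \eqref{eq:xi} yields $\Pr[\Omega_0]\ge1/(4e\sqrt q)$. Therefore $\E\,U\ge\sqrt q/(8e)\ge17W$.
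\end{proof}

\subsection{The tilted induction}

Fix $G=(V,E)\in\calG(d,\omega)$ and lists of size at least $q-2$. A \emph{tilt} is a positive function $\varphi$ on partial assignments of colors to $V$, such that assigning, erasing or changing the color of one vertex changes $\ln\varphi$ by at most $1/d$. For $Y\subseteq V$, let $Z(Y)$ be the sum of $w(\sigma)\varphi(\sigma)$ over the list colorings $\sigma$ of $G[Y]$.

\begin{lemma}\label{l:insert}
For every tilt and all $v\in Y\subseteq V$, we have $Z(Y)\ge W\,Z(Y-v)$.
\end{lemma}

\begin{proof}
We use induction on $|Y|$. The induction hypothesis and $Z(\emptyset)>0$ imply $Z(Y-v)>0$. Let $\nu$ be the distribution on list colorings of $G[Y-v]$ proportional to $w\varphi$. Let $N$ be the set of neighbors of $v$ in $Y$.

For $u\in N$, a coloring of $G[Y-v-u]$ has $|A_u|$ extensions to $u$. Each multiplies $w\varphi$ by at most $eK$. Hence
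\[
\E_\nu\frac1{|A_u|}\le eK\,\frac{Z(Y-v-u)}{Z(Y-v)}\le\frac{eK}W.
\]
Condition on the colors $\tau$ outside $N$. This leaves a list-coloring instance on the $K_\omega$-free graph $G[N]$, with the same sets $A_u$. Let $\pi_\tau$ be its distribution proportional to $w$, and define $U$ and $\Theta$ for it as in Lemma~\ref{l:nbhd}. Since $|N|\le d$, the conditional law $\nu(\cdot\mid\tau)$ has density between $1/e$ and $e$ with respect to $\pi_\tau$. Therefore
\[
\E_\tau\,\E_{\pi_\tau}\Theta\le\frac{e^2Kd}{W}\le\frac q{2L}.
\]
By Markov's inequality, Lemma~\ref{l:nbhd} applies to $\pi_\tau$ with probability at least $1/2$. When it does, $\E_{\pi_\tau}(U-2)^+\ge15W$. Thus $\E_\nu(U-2)^+\ge15W/(2e)$.

A coloring of $G[Y-v]$ has at least $(U-2)^+$ extensions to $v$, and each multiplies $w\varphi$ by at least $1/e$. So $Z(Y)/Z(Y-v)\ge15W/(2e^2)\ge W$.
\end{proof}

In particular $G$ is $q$-colorable. Let $n=|V|$. Choose greedily a set $T$ of at least $n/(d^2+1)$ vertices whose closed neighborhoods $N[v]$ are disjoint. For $r\in[q-1]$, let $T_r(\sigma)$ consist of those $v\in T$ that have color $r$ or $q$ and have no neighbor of color $r$ or $q$.

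\begin{lemma}\label{l:switch}
With $\gamma=(eKq)^{-d-2}$, we have $\Pr_{G,\bm\beta}\big[\,|T_r|\le\gamma|T|/2\,\big]\le e^{-\gamma|T|/(2d)}$.
\end{lemma}

\begin{proof}
The definition of $T_r$ makes sense for partial assignments. One vertex changes $|T_r|$ by at most one, so $\varphi=e^{-|T_r|/d}$ is a tilt. Let $Z$ be the tilted sum with full lists, and let $\nu$ be the tilted distribution on colorings of $G$.

Fix $v\in T$. Let $Z'$ be the tilted sum after $r$ and $q$ are removed from the lists of the neighbors of $v$. By Lemma~\ref{l:insert},
\[
Z'(V-v)\ge Z'(V\setminus N[v])=Z(V\setminus N[v])\ge(eKq)^{-d-1}Z(V).
\]
Giving $v$ the color $r$ in a coloring counted by $Z'(V-v)$ puts $v$ in $T_r$, and loses at most a factor $e$. Hence $\nu(v\in T_r)\ge\gamma$. By Jensen's inequality,
\[
\frac1{\E_{G,\bm\beta}\,\varphi}=\E_\nu\,e^{|T_r|/d}\ge e^{\gamma|T|/d}.
\]
Markov's inequality for $\varphi$ completes the proof.
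\end{proof}

\subsection{Putting everything together}

\begin{proof}[Proof of the positive parts of Theorems~\ref{t:tri} and~\ref{t:clique}]
For $r\in[q-1]$, let $\hat p_r$ be the fraction of $T_r$ that has color $r$, with $\hat p_r=1/2$ if $T_r$ is empty. Output $\hat\beta_r=\ln(\hat p_r/(1-\hat p_r))$, truncated to $[-B,B]$. For fixed $q$ and $d$ this takes linear time.

Given the colors outside $T$, the colors on $T$ are independent, and the event $v\in T_r$ depends only on $\sigma_v$. Condition also on $T_r$. Its vertices then receive color $r$ independently, with probability $p_r=e^{\beta_r}/(1+e^{\beta_r})$. Lemma~\ref{l:switch} and Hoeffding's inequality show that, for large $n$, we have $|\hat p_r-p_r|=O(1/\sqrt n)$ with probability at least $1-\epsilon/q$. The truncated function $\ln(p/(1-p))$ is Lipschitz, so a union bound over $r$ gives the guarantee. Bounded $n$ is absorbed in the constant.
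\end{proof}

\begin{proof}[Proof of the positive part of Corollary~\ref{c:structure}]
Let $u,v$ be non-adjacent. Apply Lemma~\ref{l:insert} with all $\lambda_r=1$, with $\varphi=1$, and with color $1$ removed from the lists of the neighbors of $u$ and $v$. As in Lemma~\ref{l:switch}, this gives $\Pr[\sigma_u=\sigma_v=1]\ge q^{-2d-2}$. With high probability, the edges are therefore exactly the pairs that differ in each of $O(\log n)$ samples.
\end{proof}

\section{Proof of the Negative Results}

We first prove Proposition~\ref{p:main}. Put
\[
J=\theta M,\qquad\kappa=(s-3)J,\qquad\xi=q^{-1/s},\qquad\zeta=s^{-5}.
\]
The hypotheses give
\begin{equation}\label{eq:params}
\kappa\ge L+3L/s,\qquad qe^{-\kappa}\le\xi^3,\qquad J\ge\sqrt L/2,\qquad\xi\le e^{-\sqrt L/2}.
\end{equation}
For large $q$, it follows that $\xi$ and $q^{-1/2}$ are smaller than any fixed power of $1/s$, and that $J$ exceeds any fixed multiple of $\ln s$. In Sections~\ref{s:construction}--\ref{s:canonical}, all these parameters are fixed and $n\to\infty$ through even integers. The graphs will have $\Theta(n)$ vertices.

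\subsection{The construction}\label{s:construction}

The \emph{skeleton} consists of $2(q-1)$ \emph{cells} $V_1,V_1',\dots,V_{q-1},V_{q-1}'$, each with $n$ vertices. Each $V_i$ is split into two equal halves. We call $V_i\cup V_i'$ the $i$th \emph{block}. Form a multigraph $H$ from the following independent, uniformly random perfect matchings.
\begin{enumerate}[label=(\alph*)]
\item For each pair $i<j$, put $8s$ matchings between $V_i$ and $V_j$. They are required to match the first half of each cell to the second half of the other.
\item For $i\ne j$, put $8s$ matchings between $V_i$ and $V_j'$. Put $q$ matchings between $V_i$ and $V_i'$.
\item For each block, add $M$ sets of $n$ new vertices, called \emph{hubs}. Join each of these sets by $s$ matchings to each of the two cells of the block.
\end{enumerate}
So each block has $Mn$ hubs, each of degree $2s$. Any two distinct cells are joined by matchings, unless both are primed. For a subset $S$ of a block, let $\Gamma(S)$ be the set of hubs adjacent to $S$. The next lemma is proved by union bounds in Appendix~\ref{a:expansion}.

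\begin{lemma}\label{l:expansion}
For all large even $n$, there is an outcome $H$ that is simple, has girth at least $g$, and has the following properties.
\begin{enumerate}[label=\textup{(P\arabic*)}]
\item If $C$ is a cell and $T$ is a set of at most $\xi n$ vertices from the cells joined to $C$, then $T$ has at least $s|T|$ neighbors in $C$.
\item If $A$ and $T$ lie in different cells of one block, $|A|\ge\zeta n/2$, and no edge joins $A$ to $T$, then $|T|\le q^{-1/2}(n-|A|)$.
\item If $S$ lies in a block and $|S|\le\zeta n$, then $|\Gamma(S)|\ge(s-1)M|S|$.
\item If $A$ lies in a cell, then $|\Gamma(A)|\ge M|A|+\frac M{10}\min(|A|,n-|A|)$.
\end{enumerate}
\end{lemma}

Fix such an $H$. To obtain $G_n$, replace each hub by a copy of $F$, and join every vertex of the copy to all $2s$ neighbors of the hub. The maximum degree is at most $sM|F|+17sq$. Since $H$ has no triangles, a clique that meets a copy of $F$ contains at most one other vertex. This gives the stated clique number. If $F$ is a single vertex, then $G_n=H$. Its four color classes are then the first halves, the second halves, the primed cells and the hubs.

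Call a coloring \emph{canonical} if each cell is monochromatic, the cells $V_1,\dots,V_{q-1}$ have distinct colors, and all primed cells have the remaining color. We show that almost all colorings are canonical.

\subsection{The weight of a block}

Let $\sigma$ be a coloring of a block. For a hub $x$ of the block, let $j_x$ be the number of colors on its neighbors. The number of extensions of $\sigma$ to the copies of $F$ is proportional to
\[
\operatorname{wt}(\sigma)=\prod_x\frac{P(F,q-j_x)}{P(F,q-2)}.
\]
In a canonical coloring every block has weight $1$.

Call a cell \emph{ordered} if one color, its \emph{main color}, appears on all but at most $\xi n$ of its vertices. The exceptional vertices are its \emph{defects}. A block is ordered if both its cells are, and \emph{disordered} otherwise.

\begin{lemma}\label{l:block}
An ordered coloring of a block with $X$ defects has weight at most $e^{-\kappa X}$. For large $n$, the disordered colorings of a block have total weight at most $e^{-\xi n/2}$.
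\end{lemma}

\begin{proof}
Let $S_c$ be the class of color $c$ in the block. Let $m_c$ count the hubs with all their neighbors in $S_c$. We have $\sum_xj_x=\sum_c|\Gamma(S_c)|$ and $\sum_c|S_c|=2n$. So the gadget inequalities give
\[
\operatorname{wt}(\sigma)\le\exp\Big(-\theta\sum_cD_c\Big),\qquad D_c=|\Gamma(S_c)|-M|S_c|-s\,m_c.
\]

Suppose first that $|S_c|\le\zeta n$. There are $sM|S_c|$ edges from $S_c$ to hubs, so (P3) gives
\[
(2s-1)m_c\le sM|S_c|-|\Gamma(S_c)|\le M|S_c|.
\]
Hence $D_c\ge(s-3)M|S_c|$.

Now suppose that $|S_c|>\zeta n$. The \emph{core} $A_c$ is the larger of the intersections of $S_c$ with the two cells, with ties broken in a fixed way. Let $T_c=S_c\setminus A_c$ and $\mu_c=\min(|A_c|,n-|A_c|)$. Since $|A_c|\ge\zeta n/2$, property (P2) gives $|T_c|\le2\mu_c/(\zeta\sqrt q)$. A hub counted by $m_c$ has $s$ neighbors in $T_c$, so $m_c\le M|T_c|$. By (P4),
\[
D_c\ge\frac{M\mu_c}{10}-(s+1)M|T_c|\ge\frac{M\mu_c}{20}+(s-3)M|T_c|.
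\]

Let $X$ be the number of vertices of the block that lie in no core. The two cases together give
\begin{equation}\label{eq:energy}
\operatorname{wt}(\sigma)\le\exp\Big(-\kappa X-\frac J{20}\sum_c\mu_c\Big),
\end{equation}
where the sum is over the colors that have a core.

In an ordered block the two main colors differ, because the cells are joined by a perfect matching. Every other color appears at most $2\xi n\le\zeta n$ times. So the vertices in no core are exactly the defects, which proves the first claim.

In a disordered block we have $X+\sum_c\mu_c\ge\xi n$. Indeed, consider a cell that is not ordered. If it contains a core larger than $n/2$, that core has $\mu_c>\xi n$. Otherwise, every vertex of the cell is counted by $X$ or by some $\mu_c$.

A coloring of the block is determined by the following data: for each cell, the color of its core larger than $n/2$, if there is one; the vertices in no core, with their colors; and for each color, its core if that has size at most $n/2$. By \eqref{eq:energy} and the previous paragraph, the disordered colorings have total weight at most
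\[
e^{-\xi n}\,(q+1)^2\,\big(1+qe^{1-\kappa}\big)^{2n}\Big(1+2\sum_{\zeta n/2\le j\le n/2}\binom nje^{(1-J/20)j}\Big)^q.
\]
In the sum, $\binom nj\le(2e/\zeta)^j$, so each term is at most $2^{-j}$ and the last factor is $1+o(1)$. By \eqref{eq:params}, the factor before it is at most $\exp(2e\xi^3n)$. This proves the second claim.
\end{proof}

\subsection{Almost all colorings are canonical}\label{s:canonical}

Lemma~\ref{l:block} alone would allow a linear number of defects. The edges between blocks force most defects to use one of a few special colors. Each special color beyond the first requires a disordered block, and that costs more than the defects can gain.

\begin{lemma}\label{l:canonical}
The fraction of $q$-colorings of $G_n$ that are not canonical is $O(e^{-\xi n/4})$.
\end{lemma}

\begin{proof}
Give a skeleton coloring the product of the weights of its blocks. This is proportional to its number of extensions to $G_n$. Canonical colorings have weight $1$, so it suffices to bound the total weight of the others.

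Let $C$ be an ordered cell. Let $T$ be the set of vertices that have the main color of $C$ and lie in cells joined to $C$. Every neighbor of $T$ in $C$ is a defect. So $|T|\le\xi n$, since otherwise a subset of size $\lfloor\xi n\rfloor$ would contradict (P1). Applying (P1) to $T$ gives
\begin{equation}\label{eq:contract}
|T|\le\frac1s\cdot\#\{\text{defects of }C\}.
\end{equation}

Fix the set of disordered blocks, say $m$ of them, and the main colors in all ordered blocks. There are $O(1)$ such choices. The unprimed cells of the ordered blocks have distinct main colors, since they are joined by perfect matchings. Call these $q-1-m$ colors \emph{claimed}. Let $X$ be the number of defects in ordered blocks, and let $X'$ count those that have a claimed color. An unprimed cell is joined to every other cell. Summing \eqref{eq:contract} over the unprimed cells of ordered blocks therefore gives $X'\le X/s$.

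Suppose $m=0$. Every primed cell must have the single unclaimed color as its main color. Defects of that color lie in unprimed cells, all of which are joined to $V_1'$. Summing \eqref{eq:contract} over $V_1,\dots,V_{q-1}$ and $V_1'$ gives $X\le X/s$. Thus $X=0$, and the coloring is canonical.

Suppose $m\ge1$. By Lemma~\ref{l:block}, the ordered blocks contribute at most
\[
e^{-\kappa X}\le e^{-(\kappa-L/s)X}q^{-X'}\le(\xi^2/q)^X\,q^{-X'}.
\]
We sum the last expression over all choices of defects and their colors, ignoring all constraints. Each of at most $2qn$ vertices is either not a defect, or has one of $m+1$ unclaimed colors, or has one of at most $q$ claimed colors. The sum is at most
\[
\big(1+(m+2)\xi^2/q\big)^{2qn}\le e^{6m\xi^2n}.
\]
Summing over the colorings of the disordered blocks contributes at most $e^{-m\xi n/2}$. The product is at most $e^{-\xi n/4}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:main}]
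It remains to show that $(G_n)$ is uninformative. Let $\Omega_c$ be the set of canonical colorings of $G_n$ in which the primed cells have color $c$. These sets have a common size $D$. Give each coloring the weight $e^{-b\,c_1(\sigma)}$, where $b>0$.

In $\Omega_1$, color $1$ appears exactly on the primed cells, because every gadget vertex has a primed neighbor. So $\Omega_1$ has total weight $De^{-b(q-1)n}$. The conditional distribution on $\Omega_1$ is uniform for every $b$.

In $\Omega_c$ with $c\ne1$, color $1$ fills one cell $V_i$. It is absent from the gadgets of that block, and available in the other $(q-2)Mn$ gadgets. So $\Omega_c$ has total weight $De^{-bn}\psi(b)^{(q-2)Mn}$, where $\psi(b)$ is the mean of $e^{-bc_1}$ over the $(q-2)$-colorings of $F$. By symmetry of the colors, $\ln\psi(b)=-b|F|/(q-2)+O(b^2)$. Since $M|F|\ge q$, the weight of $\Omega_c$ relative to $\Omega_1$ is
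\[
\exp\Big(n\big[b(q-2)-bM|F|+O(b^2)\big]\Big)\le e^{-bn}
\]
for all sufficiently small $b$.

By Lemma~\ref{l:canonical}, the non-canonical colorings have relative weight $O(e^{-\xi n/4+bqn})$. So there is $b_0>0$ such that, for each $b\in(0,b_0]$, the model is within $e^{-\Omega(n)}$ of the uniform distribution on $\Omega_1$.
\end{proof}

\subsection{Gadgets from Ramsey graphs}\label{s:ramsey}

Let $\omega\ge3$ and $\alpha=\alpha(q,\omega)$. Put $t=\lfloor q^{1/(3\alpha)}\rfloor$ and $\delta=10^{-5}$. Since $\alpha\le\alpha(q,3)=O(L/\ln L)$, we have $t\to\infty$ as $q\to\infty$, uniformly in $\omega$. In particular $\ln t\ge L/(4\alpha)$ for large $q$. The following lemma is proved in Appendix~\ref{a:ramsey}.

\begin{lemma}\label{l:ramsey}
For large $q$ there are an integer $a\le\min(5\alpha,t^{0.7})$ and a $K_\omega$-free graph $F_0$ with $t/2\le|F_0|\le t$ such that
\begin{enumerate}[label=\textup{(\roman*)}]
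\item every independent set of $F_0$ has size at most $a$;
\item every set of at least $t/4$ vertices of $F_0$ contains at least $t^{\delta a}$ independent sets.
\end{enumerate}
\end{lemma}

Let $h=\lceil8aq/t\rceil$. Form $F$ by replacing each vertex of $F_0$ by an independent set of size $h$, called a \emph{part}, and each edge by a complete bipartite graph. Then $F$ is $K_\omega$-free and $4aq\le|F|\le9aq$.

\begin{lemma}\label{l:gadget}
For large $q$, the graph $F$ is a $(\delta a\ln t,\ 81/\delta)$-gadget.
\end{lemma}

\begin{proof}
We have $P(F,q-2)>0$ because $F$ has at most $t\le q-2$ parts.

Let $2\le j\le q-1$, and let $\tau$ be a $(j-1)$-coloring of $F$. Write $u_v(\tau)$ for the number of colors on the part containing $v$. Call an independent set $I$ \emph{removable} if deleting it does not change the set of colors on any part. Giving a removable set the color $j$ produces a $j$-coloring $\sigma$ in which no part is entirely colored $j$.

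Conversely, any such $\sigma$ determines $I$. It arises from exactly those $\tau$ that give each $v\in I$ a color other than $j$ already present on its part. All these choices are proper, and all give the same numbers $u_v$. So if the pair $(\tau,I)$ is assigned the mass
\[
\prod_{v\in I}\frac1{u_v(\tau)},
\]
then the pairs that produce $\sigma$ have total mass exactly $1$.

\emph{Losing a color.} Fix $\tau$. By (i), each color appears on at most $a$ parts. So at most $2aq/h\le t/4$ parts show more than $h/2$ colors, and at least $t/4$ parts show at most $h/2$. A part with $u\le h/2$ colors has at least $h-u\ge u$ vertices whose color is repeated in the part.

Take an independent set of such parts, and choose one of these vertices in each. Every choice gives a removable set, and the choices have total mass at least $1$. By (ii), the pairs containing $\tau$ have total mass at least $t^{\delta a}$. Hence $P(F,j)\ge t^{\delta a}P(F,j-1)$.

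\emph{Gaining a color.} Let $j=q-1$. In a $j$-coloring, call a part \emph{poor} if it shows at most $1+h/t$ colors. At most $t+h\le q/5$ colors appear on poor parts, and fewer than $q/4$ colors are used more than $40a$ times. By symmetry, in at least half of the $j$-colorings the color $j$ is of neither kind.

In these colorings no part is entirely colored $j$. The pairs that produce them have $|I|\le40a$, and $u_v\ge h/t$ for all $v\in I$. Therefore
\[
\tfrac12P(F,q-1)\le P(F,q-2)\sum_{i\le40a}\frac{(th)^i}{i!}\Big(\frac th\Big)^i\le e\,t^{80a}P(F,q-2).
\]
So $P(F,q-1)\le t^{81a}P(F,q-2)$, as required.
\end{proof}

\subsection{Putting everything together}

\begin{proof}[Proof of the negative part of Theorem~\ref{t:tri}]
Let $F$ be a single vertex, so $P(F,j)=j$. It is a $(1/(q-2),s)$-gadget for every $s\ge1$. Apply Proposition~\ref{p:main} with $s=\lceil\sqrt L\rceil$ and $M=\lceil(q-2)L/(s-6)\rceil$. For large $q$ the maximum degree is at most
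\[
qL+\frac{6qL}{s-6}+s+17sq\le q\big(L+24\sqrt L\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the negative part of Theorem~\ref{t:clique}]
Apply Proposition~\ref{p:main} to the gadget of Lemma~\ref{l:gadget}, with $\theta=\delta a\ln t$, $s=81/\delta$ and $M=10+\lceil L/\theta\rceil$. The clique number is at most $\omega$. Moreover,
\[
q\le M|F|\le99aq+\frac{9qL}{\delta\ln t}\le\Big(495+\frac{36}\delta\Big)\alpha q.
\]
Since $s$ is an absolute constant, the maximum degree is $O(\alpha q)$.
\end{proof}

\begin{proof}[Proof of the negative part of Corollary~\ref{c:structure}]
In $G_n$, add an edge between a vertex of $V_1$ and a vertex of $V_2$ at distance at least $3$. This creates no triangle and preserves every canonical coloring. By Lemma~\ref{l:canonical}, it changes the uniform distribution by $e^{-\Omega(n)}$ in total variation.
\end{proof}

\appendix
\section{Remaining Proofs for the Hard Instances}

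\subsection{Expansion and girth}\label{a:expansion}

\begin{proof}[Proof of Lemma~\ref{l:expansion}]
We show that (P1)--(P4) hold with probability $1-o(1)$, and that the girth condition holds with probability bounded away from zero. There are $O(1)$ cells and blocks, so we treat one at a time. For each property we bound the probability of a violation, indexed by an integer $zn\ge1$, by $z^{zn}$. This suffices, since $\sum_{1\le j\le(1-c)n}(j/n)^j=o(1)$ for every fixed $c>0$.

We use the fact that a random bijection between two $n$-sets sends $j$ given points into a given set of size $zn$ with probability at most $z^j$. When edges are exposed one by one, a \emph{repeat} is an edge whose endpoint has already been reached.

\emph{(P1).} Let $|T|=zn$ with $z\le\xi$. Expose $8s$ edges from each vertex of $T$ to $C$. Each endpoint is conditionally uniform on at least $n/4$ vertices, so it is a repeat with probability at most $32sz$. A violation requires at least $4s|T|$ repeats. This has probability at most
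\[
2^{8s|T|}(32sz)^{4s|T|}=(128sz)^{4s|T|}\le z^{2s|T|}.
\]
Since $q=\xi^{-s}\le z^{-s}$, the number of sets $T$ is at most $(2eq/z)^{|T|}\le z^{-(s+2)|T|}$.

\emph{(P2).} Let $n-|A|=zn$, so $z\le1-\zeta/2$. If $z=0$, then $T$ is empty. Otherwise, a violation gives a set $T$ of size $j=\lceil zn/\sqrt q\rceil$ with no edge to $A$. For a given pair this has probability at most $z^{qj}$. Since $e/z\le z^{-3/\zeta}$, the number of pairs is at most
\[
(e/z)^{zn}(e\sqrt q/z)^j\le(e/z)^{2\sqrt q\,j}\le z^{-6\sqrt q\,j/\zeta}.
\]
For large $q$ the product is at most $z^{\sqrt q\,j}\le z^{zn}$.

\emph{(P3).} Let $|S|=zn$ with $z\le\zeta$. Expose the $sM|S|$ edges from $S$ to hubs. At most $s|S|$ hubs are reached in each set of $n$ hubs, so each edge is a repeat with conditional probability at most $2sz$. The probability of $M|S|$ or more repeats is at most
\[
\binom{sM|S|}{M|S|}(2sz)^{M|S|}\le(2es^2z)^{M|S|}\le z^{M|S|/2},
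\]
where we used $s\ge30$. There are at most $(2e/z)^{|S|}\le z^{-2|S|}$ sets $S$, and $M\ge10$.

\emph{(P4).} For each of the $M$ sets of hubs, compose two of its matchings to the cell. This gives independent uniform permutations $\pi_1,\dots,\pi_M$ of the cell, with
\[
|\Gamma(A)|\ge M|A|+\sum_i|\pi_i(A)\setminus A|.
\]
The last sum is unchanged when $A$ is replaced by its complement. So it suffices to bound it below by $M|A|/10$ when $|A|=zn\le n/2$. A violation requires at least $0.9M|A|$ of the $M|A|$ images to lie in $A$. By the entropy bound on binomial coefficients, this has probability at most $2^{M|A|/2}z^{0.9M|A|}\le z^{4|A|}$. There are at most $(e/z)^{|A|}\le z^{-3|A|}$ sets $A$.

\emph{Girth.} Let $Y$ count the cycles of length less than $g$, including pairs of parallel edges. Label each potential edge by its matching. It is present with probability $1/n$ or $2/n$. A bounded compatible set of such edges is present with probability $1+O(1/n)$ times the product of their probabilities. Hence $\E Y=O(1)$.

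A union of distinct cycles that are not pairwise vertex-disjoint has more edges than vertices. Such unions contribute $O(1/n)$ to each factorial moment of $Y$. So the $j$th factorial moment is $(\E Y)^j+o(1)$ for every fixed $j$. The Bonferroni inequalities give $\Pr[Y=0]=e^{-\E Y}+o(1)$, which is bounded away from zero.
\end{proof}

\subsection{The Ramsey graph}\label{a:ramsey}

\begin{proof}[Proof of Lemma~\ref{l:ramsey}]
Put
\[
\ell=\ln t,\qquad p=t^{-2/\omega},\qquad\eta=-\ln(1-p),\qquad a=\lceil2\ell/\eta\rceil+2.
\]
By \eqref{eq:alpha} we have $\binom{\alpha+\omega}{\omega}\ge q^{1/\alpha}\ge t^3$. Hence
\[
1\ge\binom{\alpha+\omega}{\omega}p^\omega(1-p)^\alpha\ge t\,e^{-\eta\alpha}.
\]
So $\ell/\eta\le\alpha$, and $a\le5\alpha$. Also $\eta\ge p\ge t^{-2/3}$, which gives $a\le t^{0.7}$ for large $t$.

Draw a random graph from $G(t,p)$. Its expected number of copies of $K_\omega$ is at most $t/\omega!\le t/6$. Its expected number of independent sets of size $a+1$ is at most $(te^{-\eta a/2})^{a+1}/(a+1)!\le1/24$. So with probability at least $1/2$, it satisfies (i) and has at most $t/2$ copies of $K_\omega$.

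For (ii), let $Q$ contain each vertex independently with probability $t^{-0.1}$. Put $k=\lceil20t^{0.9}\eta/\ell\rceil$, so $t^{0.2}\le k\le40t^{0.9}\eta/\ell$. With probability $1-o(1)$ we have $|Q|\le2t^{0.9}$. Color such a set $Q$ greedily with $k$ colors, exposing the edges from each vertex to earlier ones when it is processed. If the current classes have sizes $n_1,\dots,n_k$, the next vertex has a neighbor in all of them with probability
\[
\prod_i\big(1-e^{-\eta n_i}\big)\le\exp\big(-ke^{-\eta|Q|/k}\big)\le\exp(-t^{0.1}).
\]
So $Q$ is $k$-colorable with probability $1-o(1)$. By Markov's inequality, we can fix a graph that has the two properties of the previous paragraph, and in which $Q$ is $k$-colorable with probability at least $3/4$.

Let $S$ be any set of at least $t/4$ vertices. By Chebyshev's inequality, $|Q\cap S|\ge t^{0.9}/8$ with probability at least $3/4$. So with probability at least $1/2$, the set $Q\cap S$ contains an independent set of size $j=\lceil t^{0.9}/(8k)\rceil$. A given $j$-set lies in $Q$ with probability $t^{-j/10}$. Hence $S$ contains at least $t^{j/10}/2\ge t^{j/20}$ independent sets. Since $j\ge\max(1,\ell/(320\eta))$, we have $a\le2\ell/\eta+3\le643j$. Thus $t^{j/20}\ge t^{\delta a}$.

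Finally, delete one vertex from each copy of $K_\omega$. At least $t/2$ vertices remain, and (i) and (ii) pass to the induced subgraph.
\end{proof}

\end{document}
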